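# A Short Proof of Equivariance for PDO-Based Spherical CNNs with Transported Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A network for data on the sphere should respond predictably when the data are rotated. (Shen et al. 2021) build such a network from partial differential operators (PDOs). Their main theorem states that its input layer and its hidden layers commute with all rotations of smooth data.

We give a proof of a few lines, which uses only a linear change of variables and the associativity of matrix multiplication. It covers the input layer exactly as originally defined. It covers the hidden layer for all integrable weights, provided that orientation channels at nearby points are matched by parallel transport. A proviso is necessary: if channels are matched by equal Euler angles, which is the literal reading of the original definition, the statement is false. We give a counterexample, and show that this literal layer is equivariant off the poles exactly when its derivative weights are uniform over the channels. In that case it equals the transported layer. The short proof therefore covers every choice of weights for which the original theorem is true.

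## Introduction

Panoramic images, climate fields and maps of the sky are all functions on a sphere. For such data, rotations play the role that shifts play for planar images, so one wants convolutional neural networks (CNNs) that are equivariant over $SO(3)$. PDOs are attractive building blocks, because they can be estimated from a few neighbors on an irregular mesh.

(Shen et al. 2021) combine these ideas in PDO-eS²CNN. An input layer $\Psi$ maps functions on the sphere to functions on $SO(3)$, and hidden layers act on the latter. Their Theorem 1 asserts that both kinds of layer are equivariant, and their results on whole networks and on discretization depend on it. Its proof rests on two auxiliary lemmas, which track the rotated derivatives from one Euler-angle chart to another.

Charts at different points need not be compared at all. If we rotate the argument of the function instead of the operator, the Euler angles cancel, and equivariance can be read off. This also exposes a difficulty with the hidden layer. To differentiate an orientation channel, one must say which orientations at nearby points belong to it, and the Euler-angle rule for doing so is not preserved by rotations.

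We obtain the following results for smooth inputs and feature maps.

- One short argument proves equivariance of the original input layer, and of the hidden layer with transported channels and arbitrary integrable weights (Theorem 1). It uses no lemma and nothing from the Supplementary Material.
- With Euler channels, the hidden-layer identity is false for general weights, so we cannot prove it in that literal form. We determine all weights for which it holds off the poles, and for these it is a case of Theorem 1 (Proposition 1).
- For transported channels, we deduce equivariance of networks wherever they are defined (Theorem 2). We also recover the original discretization rates on fine icosahedral meshes, assuming a uniform channel measure, $C^2$ weights and exact samples at the transported frames (Theorem 3).

Related Work credits the ideas we use, and Prior Knowledge fixes notation. Equivariance of the Layers contains the main proof and the counterexample. Implementation treats the discrete layers. The remaining proofs are in the Supplementary Material.

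| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | north pole | $\bar P$ | Euler frame at $P$ |
| $\eta(x)$ | point of the sphere above $x$ | $\tau(x)$ | shortest rotation from $n$ to $\eta(x)$ |
| $s,\ f$ | input, feature map | $\Psi$ | input layer |
| $\Phi$ | hidden layer, transported channels | $\Phi^E$ | hidden layer, Euler channels |

Table 1: Main symbols.

## Related Work

(Cohen and Welling 2016) and (Cohen et al. 2018) obtain equivariance from group correlations, by a substitution in an invariant integral. (McEwen 2026) unifies spherical convolutions by lifting them to $SO(3)$. The last step of our proof is the same principle. However, to apply their argument to a PDO layer, one must first identify the layer with a correlation against a distribution. For Euler channels this is in general impossible.

(Jiang et al. 2019) use PDOs as filters on spherical meshes, and (Shen et al. 2020) make PDO filters equivariant in the plane. (Jenner and Weiler 2022) characterize steerable PDOs on Euclidean space, and (Smets et al. 2020) build layers from invariant PDEs on homogeneous spaces. The device of differentiating at one base point and moving that point by the group is classical (Helgason 1959). It is the closest antecedent of our proof, and we do not claim it. Our contribution is the direct reduction of the chart-based layers to this form, together with the exact condition under which the Euler-channel layer admits it.

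Matching features by parallel transport is standard in gauge equivariant networks (Cohen et al. 2019; de Haan et al. 2021; Williamson, Jeffrey, and Whiteway 2026). General results on isometry equivariance are proved by (Weiler et al. 2021) using associated bundles, and by (Ballerin and Grong 2026) using covariant derivatives and frame bundles. In our proof, one explicit matrix replaces this machinery. The term that Euler channels omit is the familiar cotangent term in the spin-raising operator of (Newman and Penrose 1966). We are not aware of an earlier account of its effect on PDO-eS²CNN.

## Prior Knowledge

### Parameterization of $\mathcal S^2$ and $SO(3)$

Let $n=(0,0,1)^T$ and

$$Z(\alpha)=\begin{bmatrix}\cos\alpha&-\sin\alpha&0\\ \sin\alpha&\cos\alpha&0\\0&0&1\end{bmatrix},\qquad Y(\beta)=\begin{bmatrix}\cos\beta&0&\sin\beta\\0&1&0\\-\sin\beta&0&\cos\beta\end{bmatrix}.$$

We identify $SO(2)$ with the rotations $Z(\gamma)$, which are those fixing $n$. The *Euler frame* at the point $P=Z(\alpha)Y(\beta)n$, where $0\le\beta\le\pi$, is $\bar P=Z(\alpha)Y(\beta)$. At the poles we set $\alpha=0$. The frame depends smoothly on $P$ except at the poles. Each $R\in SO(3)$ factors uniquely as

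$$R=\bar P_RA_R,\qquad P_R=Rn,\quad A_R\in SO(2).$$

### Group Actions and Equivariance

Inputs are functions $s\in C^\infty(\mathcal S^2)$ and feature maps are functions $f\in C^\infty(SO(3))$, smooth in the usual sense on these manifolds. A rotation $\widetilde R$ acts by

$$\pi^S_{\widetilde R}[s](P)=s(\widetilde R^{-1}P),\qquad \pi^{SO}_{\widetilde R}[f](R)=f(\widetilde R^{-1}R).$$

A layer is *equivariant* if it commutes with these actions.

## Equivariance of the Layers

### Chart-based PDOs

We recall the definitions of (Shen et al. 2021). For $x\in\mathbb R^2$ with $|x|<1$, put $z=\sqrt{1-|x|^2}$ and $\eta(x)=(x_1,x_2,z)^T$. The chart at $P$ is $x\mapsto\bar P\eta(x)$. Weights $\boldsymbol w\in\mathbb R^6$ specify the polynomial

$$H(u,v;\boldsymbol w)=w_1+w_2u+w_3v+w_4u^2+w_5uv+w_6v^2 .$$

For a smooth function $g$ of $x$ and $B\in SO(2)$, the rotated operator is

$$\chi^{(B)}_{\boldsymbol w}[g]=\big(H(B^{-1}\nabla;\boldsymbol w)\,g\big)(0).$$

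We write $\chi_{\boldsymbol w}$ when $B=I$. The input layer is

$$\Psi[s](R)=\chi^{(A_R)}_{\boldsymbol w}\big[s(\bar P_R\,\eta(x))\big].\tag{1}$$

### Orientation Channels

Let $\nu$ be a Borel measure on $SO(2)$, and let $A\mapsto\boldsymbol w_A$ be $\nu$-integrable. The hidden layer, Eq. (10) of (Shen et al. 2021), regards channel $A_RA$ of $f$ as a spherical function. It applies $\chi^{(A_R)}_{\boldsymbol w_A}$ to this function and integrates over $A$. This requires a reference frame at each point $Q(x)=\bar P_R\eta(x)$ of the chart.

**Euler channels.** The literal reading uses the Euler frame of $Q(x)$:

$$\Phi^E[f](R)=\int_{SO(2)}\chi^{(A_R)}_{\boldsymbol w_A}\big[f(\overline{Q(x)}\,A_RA)\big]\,d\nu(A).\tag{2}$$

This is defined *off the poles*, that is, for $Rn\ne\pm n$. At the poles the function in brackets can be discontinuous.

**Transported channels.** Alternatively, we carry the frame $\bar P_R$ to $Q(x)$ along a great circle. The result is $\bar P_R\tau(x)$, where

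$$\tau(x)=\begin{bmatrix}I-\dfrac{xx^T}{1+z}&x\\[2mm]-x^T&z\end{bmatrix}\in SO(3).$$

The formula shows that $\tau(0)=I$ and

$$\tau(x)n=\eta(x),\qquad \tau(Bx)B=B\tau(x)\quad\text{for } B\in SO(2).\tag{3}$$

The resulting layer has the same parameters as (2), and is defined on all of $SO(3)$:

$$\Phi[f](R)=\int_{SO(2)}\chi^{(A_R)}_{\boldsymbol w_A}\big[f(\bar P_R\tau(x)\,A_RA)\big]\,d\nu(A).\tag{4}$$

### Equivariant Differential Operators

**Theorem 1** *Let $\Psi$ be the input layer (1) with any weights, and let $\Phi$ be the transported layer (4) with any $\nu$-integrable weights. For all $s\in C^\infty(\mathcal S^2)$, $f\in C^\infty(SO(3))$ and $\widetilde R\in SO(3)$,*

$$\Psi\big[\pi^S_{\widetilde R}[s]\big]=\pi^{SO}_{\widetilde R}\big[\Psi[s]\big],\qquad \Phi\big[\pi^{SO}_{\widetilde R}[f]\big]=\pi^{SO}_{\widetilde R}\big[\Phi[f]\big].$$

**Proof** Since $B^T=B^{-1}$, the chain rule gives $\chi^{(B)}_{\boldsymbol w}[g(x)]=\chi_{\boldsymbol w}[g(Bx)]$. Use this in (1) and (4) with $B=A_R$. By (3) we have $\bar P_R\tau(A_Rx)A_R=R\tau(x)$, and applying both sides to $n$ gives $\bar P_R\eta(A_Rx)=R\eta(x)$. Hence

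$$\Psi[s](R)=\chi_{\boldsymbol w}\big[s(R\,\eta(x))\big],\qquad \Phi[f](R)=\int_{SO(2)}\chi_{\boldsymbol w_A}\big[f(R\,\tau(x)A)\big]\,d\nu(A).\tag{5}$$

In each formula, $R$ occurs only as the leftmost factor in the argument of $s$ or $f$. Rotating that function by $\widetilde R$ therefore has the same effect as replacing $R$ by $\widetilde R^{-1}R$. ∎

The proof treats all derivatives at once, and works unchanged for $H$ of any degree. It includes the poles, and it needs neither an extension of $s$ to $\mathbb R^3$ nor an invariant measure.

### The Layer with Euler Channels

**A counterexample.** Write $A=Z(t)$, and take $d\nu=dt/2\pi$ and $H(u,v;\boldsymbol w_A)=2v\cos t$. Let $e_2=(0,1,0)^T$. For $b\in\mathbb R^3$, put $f_b(R)=b^TRe_2$, so that $\pi^{SO}_{\widetilde R}[f_b]=f_{\widetilde Rb}$. At a point $Q$ of longitude $\alpha$,

$$\int_0^{2\pi}2\cos t\;f_b(\bar QZ(t))\,\frac{dt}{2\pi}=b^T\bar Qe_2=-b_1\sin\alpha+b_2\cos\alpha .$$

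At $R=Y(\beta)$ with $0<\beta<\pi$, we have $\alpha=0$, $A_R=I$ and $\partial/\partial x_2=(\sin\beta)^{-1}\partial/\partial\alpha$. Thus $\Phi^E[f_b](Y(\beta))=-b_1/\sin\beta$. Choosing $b=n$, $\widetilde R=Y(\pi/4)$ and $R=Y(\pi/2)$ gives

$$\Phi^E\big[\pi^{SO}_{\widetilde R}[f_n]\big](R)=-\frac1{\sqrt2},\qquad \pi^{SO}_{\widetilde R}\big[\Phi^E[f_n]\big](R)=0.\tag{6}$$

For comparison, (5) gives $\Phi[f_b](R)=-b^TRn$, and both values become $-1/\sqrt2$.

The failure does not depend on how smoothness is interpreted at the poles. We may multiply $f_n$ by a smooth function of $Rn$ that has small support and equals $1$ near $Y(\pi/4)n$. Then (6) is unchanged, and both the feature map and its rotation vanish near the poles.

**Admissible weights.** For $R$ off the poles and $Q=R\eta(x)$, both $\bar QA_R$ and $R\tau(x)$ send $n$ to $Q$. Hence, for small $x$,

$$\bar QA_R=R\,\tau(x)Z(\theta_R(x)),\tag{7}$$

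where $\theta_R$ is smooth and $\theta_R(0)=0$. The substitution that gave (5) now gives

$$\Phi^E[f](R)=\int_{SO(2)}\chi_{\boldsymbol w_A}\big[f(R\,\tau(x)Z(\theta_R(x))A)\big]\,d\nu(A).\tag{8}$$

Here $R$ occurs a second time, through $\theta_R$, and this is the obstruction. Define finite signed measures on $SO(2)$ by $d\mu_k(A)=w_{A,k}\,d\nu(A)$.

**Proposition 1** *For $\nu$-integrable weights, the following are equivalent.*

*(a) $\Phi^E[\pi^{SO}_{\widetilde R}[f]](R)=\Phi^E[f](\widetilde R^{-1}R)$ for all smooth $f$, whenever $R$ and $\widetilde R^{-1}R$ are off the poles.*

*(b) Each of $\mu_2,\dots,\mu_6$ is a multiple of the uniform measure.*

*(c) $\Phi^E[f]=\Phi[f]$ off the poles for all smooth $f$.*

To see that (b) implies (c), compare (8) with (5). The terms of order zero agree because $\theta_R(0)=0$. In each other term, take the derivative outside the integral and absorb $Z(\theta_R(x))$ into $A$, using the invariance of $\mu_k$. Next, (c) implies (a) by Theorem 1. The implication from (a) to (b), which shows that no true case has been missed, is proved in the Supplementary Material.

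For uniform $\nu$, condition (b) says that the five derivative weights are almost everywhere independent of the channel. The weight of order zero is unrestricted.

### Equivariant Network Architectures

Let $T[s]=\Phi^{(L)}[\cdots\sigma(\Phi^{(1)}[\sigma(\Psi[s])])]$, where $\sigma$ acts pointwise and the layers, with transported channels, are evaluated by (5).

**Theorem 2** *For $s\in C^\infty(\mathcal S^2)$ and $\widetilde R\in SO(3)$, the identity $T[\pi^S_{\widetilde R}[s]]=\pi^{SO}_{\widetilde R}[T[s]]$ holds at every point where either side is defined. If $\sigma$ is smooth, both sides are defined everywhere.*

The qualification is needed for ReLU, whose output need not be differentiable.

## Implementation

### Mesh and Estimation of Derivatives

The level-$\ell$ icosahedral mesh (Baumgardner and Frederickson 1985) arises from the spherical icosahedron by splitting every triangle at its edge midpoints, $\ell$ times. Put $\rho=2^{-\ell}$. A vertex $P$ has $M\in\{5,6\}$ neighbors, which we write as $\bar P\eta(y_1),\dots,\bar P\eta(y_M)$.

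We use the scheme of (Shen et al. 2021). Given $g$, let $\hat g$ be the polynomial of degree at most two that satisfies $\hat g(0)=g(0)$ and minimizes $\sum_k|\hat g(y_k)-g(y_k)|^2$. Let $A_i=Z(2\pi i/N)$ for $0\le i<N$. To define $\widetilde\Psi[s](P,i)$ and $\widetilde\Phi[f](P,i)$, evaluate (1) and (4) at $R=\bar PA_i$ with two changes. Replace each bracketed function $g$ by $\hat g$, and replace the integral by $\nu(SO(2))/N$ times the sum over $A_0,\dots,A_{N-1}$.

### Equivariance Error Analysis

A rotation need not preserve the mesh. As in (Shen et al. 2021), a discrete signal is therefore rotated by rotating the underlying smooth function and sampling it again.

**Theorem 3** *Let $s$ and $f$ be smooth, let $\nu$ be a multiple of the uniform measure, and let $\boldsymbol w_A$ be $C^2$ in $A$. With exact samples and all sufficiently large $\ell$, uniformly in $\widetilde R$, $P$ and $i$,*

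$$\widetilde\Psi\big[\pi^S_{\widetilde R}[s]\big](P,i)=\pi^{SO}_{\widetilde R}\big[\Psi[s]\big](\bar PA_i)+O(\rho),$$

$$\widetilde\Phi\big[\pi^{SO}_{\widetilde R}[f]\big](P,i)=\pi^{SO}_{\widetilde R}\big[\Phi[f]\big](\bar PA_i)+O(\rho)+O(N^{-2}).$$

*Errors of size at most $\varepsilon$ in the samples add $O(\varepsilon/\rho^2)$.*

The frames $\bar P\tau(y_k)A_j$ sampled by $\widetilde\Phi$ lie above mesh vertices, but generally between the $N$ Euler channels there. An implementation that stores only those channels must interpolate, and then incurs the additional term.

## Conclusions

After a linear substitution, the input layer of PDO-eS²CNN and its hidden layer with transported channels depend on the output rotation only through left multiplication. This proves their equivariance on smooth functions. With Euler channels, the hidden layer is equivariant off the poles only when its derivative weights are uniform, and it then agrees with the transported layer. These statements concern the mathematical definitions. We make no claim about the software or the experimental results of (Shen et al. 2021).

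## Supplementary Material

### Proof of Proposition 1

It remains to show that (a) implies (b). We first compute $a=\nabla\theta_R(0)$ for $R=Z(\alpha)Y(\beta)Z(\gamma)$. The first two columns of the Euler frame are

$$E_1=(\cos\beta\cos\alpha,\ \cos\beta\sin\alpha,\ -\sin\beta)^T,\qquad E_2=(-\sin\alpha,\ \cos\alpha,\ 0)^T.$$

Differentiating (7) at $x=0$ gives

$$A_R^{-1}(\bar Q^{-1}d\bar Q)A_R=d\tau+Z'(0)\,d\theta_R.$$

The upper left $2\times2$ block of $d\tau$ vanishes. That of $\bar Q^{-1}d\bar Q$ is skew-symmetric, so it commutes with $A_R$. Comparing $(2,1)$ entries yields $d\theta_R=E_2^TdE_1=\cos\beta\,d\alpha$. Moreover, $Q=R\eta(x)$ gives

$$\sin\beta\,d\alpha=E_2^TdQ=\sin\gamma\,dx_1+\cos\gamma\,dx_2.$$

Thus $a=\cot\beta\,(\sin\gamma,\cos\gamma)$, which takes every value in $\mathbb R^2$.

By linearity we may use complex functions and weights. Fix an integer $m\neq0$, and put $c_k=\int e^{\mathrm imt}d\mu_k(Z(t))$. The map $(x,t)\mapsto\tau(x)Z(t)$, with $t$ taken modulo $2\pi$, is a diffeomorphism onto the part of $SO(3)$ above the open northern hemisphere. So, for any polynomial $p$, a cutoff in $x$ produces a smooth $f$ with $f(\tau(x)Z(t))=p(x)e^{\mathrm imt}$ for small $x$. By (8),

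$$\Phi^E\big[\pi^{SO}_R[f]\big](R)=\chi_{\boldsymbol c}\big[p(x)e^{\mathrm im\theta_R(x)}\big].$$

This value is the same for any two rotations $R,R'$ off the poles, as we see by applying (a) at $R'$ to $\pi^{SO}_R[f]$ with $\widetilde R=R'R^{-1}$. For $p=x_1$ and $p=x_2$, it equals respectively

$$c_2+\mathrm im(2c_4a_1+c_5a_2)\qquad\text{and}\qquad c_3+\mathrm im(c_5a_1+2c_6a_2).$$

Since $a$ is arbitrary, $c_4=c_5=c_6=0$. For $p=1$ the value is then $c_1+\mathrm im(c_2a_1+c_3a_2)$, so $c_2=c_3=0$. Hence the Fourier coefficients of $\mu_2,\dots,\mu_6$ vanish at every nonzero frequency. A finite measure on the circle is determined by its Fourier coefficients, and (b) follows. ∎

### Proof of Theorem 2

We show by induction that, at each depth, the value for input $\pi^S_{\widetilde R}[s]$ at $R$ and the value for input $s$ at $\widetilde R^{-1}R$ are either both undefined or equal. Theorem 1 gives this for $\Psi$, and a pointwise $\sigma$ preserves it. At the next hidden layer, the two evaluations of (5) differentiate and integrate the same function of $(x,A)$, so the property persists.

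Differentiation under the integral in (5) shows that the layers preserve smoothness. This gives the last assertion. ∎

### Proof of Theorem 3

We need the least squares fit to be uniformly stable.

**Lemma 1** *There is a constant $C$ such that, for all sufficiently large $\ell$, every vertex $P$, and every polynomial $q$ of degree at most two with $q(0)=0$,*

$$|y_k|\le C\rho,\qquad \rho\,|\nabla q(0)|+\rho^2\,|\nabla^2q|\le C\Big(\sum_kq(y_k)^2\Big)^{1/2}.$$

**Proof** Let $h_\ell$ be the longest geodesic edge length at level $\ell$. All edges at level $0$ have length $h_0=\arctan2<1.11$.

On a spherical cap of radius $h<\pi/2$, consider the map that halves the distance $r$ to the center. Its principal stretch factors are $1/2$ and $1/(2\cos(r/2))$. The cap and its image are convex, so the map scales distances by factors between $1/2$ and $1/(2\cos(h/2))$. Each new edge is half of an old edge, or the image of an old edge under this map centered at the opposite vertex. By induction, all edges at level $\ell$ have length at least $h_0\rho$, and

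$$h_{\ell+1}\le \frac{h_\ell}{2\cos(h_\ell/2)}\le0.6\,h_\ell.$$

Consequently,

$$\prod_{j\ge0}\cos(h_j/2)\ge1-\sum_{j\ge0}\frac{h_j^2}8\ge1-\frac{1.11^2}{8\cdot0.64}>\frac34.$$

All edge lengths at level $\ell$ therefore lie in $[h_0\rho,\frac43h_0\rho]$, which proves the first bound.

Suppose that the second bound fails. Take a sequence of increasingly bad examples with $\ell\to\infty$, dilate each chart by $1/(h_0\rho)$, normalize the coefficients of the polynomial, and pass to a convergent subsequence. The distortion of the charts tends to zero on the stencils. We obtain a nonzero polynomial $q$ of degree at most two that vanishes at $0$ and at points $z_1,\dots,z_M$. The triangles $(0,z_k,z_{k+1})$ go once around $0$ and have sides in $[1,4/3]$. They are acute because $(4/3)^2<2$. Thus the $z_k$ are the vertices of a strictly convex polygon with $0$ in its interior.

Triangulate this polygon by diagonals. Some two adjacent triangles form a quadrilateral with $0$ in its interior. Let $L_1,\dots,L_4$ be affine functions that vanish on its successive sides and are positive inside. Vanishing at the four corners imposes independent conditions on the six coefficients of $q$, since each $L_kL_{k+1}$ vanishes at exactly three corners. Hence

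$$q=\lambda L_1L_3+\lambda'L_2L_4,$$

and $q(0)=0$ forces $\lambda\lambda'<0$. At a fifth vertex of the polygon, one $L_k$ is negative and the other three are positive. There the two terms of $q$ are nonzero and have the same sign, contradicting $q=0$. ∎

Now let $g$ be one of the bracketed functions in (1) or (4), formed from the rotated data, and let $g_2$ be its Taylor polynomial of degree two at $0$. By compactness of $SO(3)$, the third derivatives of these functions are uniformly bounded near $0$. So $(g-g_2)(y_k)=O(\rho^3)$.

The vector $((\hat g-g_2)(y_k))_k$ is the orthogonal projection of $((g-g_2)(y_k))_k$ onto the value vectors of polynomials of degree at most two that vanish at $0$. It is therefore $O(\rho^3)$, or $O(\rho^3+\varepsilon)$ with inexact samples. By Lemma 1, the fit is unique, and its derivatives of order at most two at $0$ differ from those of $g$ by $O(\rho+\varepsilon/\rho^2)$.

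The integrand in (4) is periodic and uniformly $C^2$ in the angle of $A$, so the trapezoidal sum has error $O(N^{-2})$. Thus the discrete layers agree with $\Psi[\pi^S_{\widetilde R}[s]]$ and $\Phi[\pi^{SO}_{\widetilde R}[f]]$ at $\bar PA_i$ up to the stated errors. Theorem 1 completes the proof. ∎
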